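\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\w}{\mathbf w}
\newcommand{\W}{\mathcal W}
\newcommand{\cold}{\texttt{COLD}}
\newcommand{\oracle}{\texttt{COLD-ORACLE}}

\title{A Short Proof of the Drift-Plus-Penalty Trade-off\\ in Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner has to fit each new task without losing much on the old ones. Shah, Arya, Bharath and Prasad do this with one virtual queue per past task. Through a Lyapunov drift analysis, they prove an $O(1/V)$ average optimality gap and an $O(V)$ average queue length, where $V$ is a control parameter. We give a simpler proof. For their algorithm \cold, a queue never exceeds the excess replay loss of its task. This fact and the AM--GM inequality replace the Lyapunov function, the drift bound and the summation over time. Both bounds then hold at every task, with the quadratic term divided by four. For the benchmark variant \oracle\ we keep one classical step, the squaring of the queue update, and we show that the per-task bound on the gap is false there. We also shorten the proof of their gradient bound.
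\end{abstract}

\section{Introduction}

In continual learning (CL), tasks arrive one after another and only a few samples of each can be stored. The learner should do well on the present task (\emph{plasticity}) and should keep its losses on earlier tasks low (\emph{stability}). When the tasks disagree, one would like to know how much of the first goal must be given up for the second.

Shah et al.~\cite{shah} answer this question with the drift-plus-penalty (DPP) method. Their learner minimizes $V$ times the current loss plus the replay losses weighted by virtual queues. A queue grows when the new model is worse on an old task than a reference model, by more than a set tolerance. The reference is the preceding model in their algorithm \cold, and the best earlier model in the benchmark \oracle. Their main result, Theorems 1 and 2 of~\cite{shah}, bounds the time averages of the optimality gap and of the queue length. The proof introduces a quadratic Lyapunov function, bounds its drift, and telescopes the drift once for each theorem.

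A Lyapunov function is useful because, in general, a long queue can be drained by many small steps. The queues of \cold\ have more structure. A long queue means that the preceding model has a large loss on that task. A new model that does well on the task must therefore make a large step, and the square of that one step pays for the whole queue term.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item \textbf{A drift-free proof for \cold:} We derive both main bounds of~\cite{shah} from a one-line induction and AM--GM. They follow from one inequality that holds at each task and has a sharp constant.
\item \textbf{The full trade-off:} One further display covers \oracle, and indeed any choice of reference models, with the constants of~\cite{shah}. No smoothness is assumed.
\item \textbf{A shorter gradient analysis:} Viewing the replay gradient as a bias gives Theorem 3 of~\cite{shah}. When the replay gradients are Lipschitz, its interference term can be deleted.
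\end{itemize}

\noindent\textbf{Novelty:} The new argument is the one for \cold. For \oracle\ we do not have a new mechanism: our proof is the classical one~\cite{neely10,neely14}, condensed and run once for both bounds. Section~\ref{sec:ex} shows that in this case the constant is sharp and the gap at one task is not controlled by the step at that task.

\medskip\noindent\textbf{Technical challenges:} The objective printed in~\cite{shah} sums the queue terms, while the proofs there average them. We follow the proofs. The choice matters, because the stated optimality gap is false for the printed objective. Section~\ref{sec:perf} gives the correct bounds for that objective as well. Our theorem numbers and comments refer to the arXiv version of~\cite{shah}.

\section{Related Works}

\noindent\textbf{Replay-Based Methods:} GEM~\cite{gem} asks that the loss on stored samples not rise above that of the preceding model. This is the origin of the reference model of \cold, and it is the feature that our proof exploits.

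\medskip\noindent\textbf{Drift-Plus-Penalty:} The method is due to Neely and coauthors; see~\cite{neely10}. Three standard ideas appear below: comparing the minimizer with a feasible point, reading both bounds from one inequality~\cite[Theorem 4.2]{neely10}, and squaring the queue update~\cite[Section II]{neely14}. Queue bounds proved by induction also occur in this literature~\cite{neely06}, where they are of order $V$ and come from the control rule. Ours holds for every rule, and can also be read from the classical solution of Lindley's recursion~\cite{lindley}. The federated sequel~\cite{fed} to~\cite{shah} again uses a quadratic drift bound. We know of no earlier proof of the bounds for \cold\ that avoids it.

\medskip\noindent\textbf{Constrained and Inexact Optimization:} Elenter et al.~\cite{elenter} weight replay losses by dual variables, with fixed constraint levels. In \cold\ the level moves with the last iterate. The descent inequality behind Section~\ref{sec:gd} is the standard one for biased gradients~\cite{biased}.

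\medskip
Sections~\ref{sec:prob} and~\ref{sec:alg} set out the problem and the algorithm, and Section~\ref{sec:perf} states the trade-off. Its complete proof consists of Lemmas~\ref{lem:compare} and~\ref{lem:cap} and Appendices~\ref{app:one} and~\ref{app:two}. Section~\ref{sec:gd} treats gradient updates and Section~\ref{sec:ex} gives examples.

\section{Continual Learning: Problem Formulation}\label{sec:prob}

Task $t\in\{1,\dots,T\}$ has a loss $\Phi_t:\W\to[0,\infty)$ and a replay loss $\hat\Phi_t:\W\to[0,\infty)$, computed from its stored samples. All statements hold for every realization of the memory. Except in Section~\ref{sec:gd}, the set $\W$ and the losses are arbitrary, provided that the minimizers named below exist. Define the \emph{excess replay loss}
\[
E_k(\w):=\hat\Phi_k(\w)-\inf_{\W}\hat\Phi_k\ \ge 0 .
\]

\noindent\textbf{Problem Setting:} Fix tolerances $\delta>\delta'>0$ and put $\epsilon:=\delta-\delta'$. As in~\cite{shah}, the benchmark $\w_t^*$ is a solution of the ideal problem
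\begin{equation}\label{eq:ideal}
\min_{\w\in\W}\ \Phi_t(\w)\quad\text{subject to}\quad E_k(\w)\le\delta'\ \text{ for all }k<t .
\end{equation}
The learner outputs $\w_t\in\W$, and its optimality gap is $R_t:=\Phi_t(\w_t)-\Phi_t(\w_t^*)$. Forgetting on task $k<t$ is measured against a reference model $\tilde\w_{t,k}\in\W$, for which there are two choices.
\begin{enumerate}
\item \emph{Case 1} (\cold): $\tilde\w_{t,k}=\w_{t-1}$.
\item \emph{Case 2} (\oracle): $\tilde\w_{t,k}$ minimizes $\hat\Phi_k$ over $\{\w_1,\dots,\w_{t-1}\}$.
\end{enumerate}

\section{The Algorithm}\label{sec:alg}

Write $x_+:=\max\{x,0\}$ and $\avg_{k<t}:=\frac1{t-1}\sum_{k=1}^{t-1}$, with the empty average equal to zero. The queue of task $k$ starts at $Q_k[k]=0$, and for $t>k$ it obeys
\begin{equation}\label{eq:queue}
Q_k[t]=\big(Q_k[t-1]+g_{t,k}\big)_+,\qquad g_{t,k}:=E_k(\w_t)-E_k(\tilde\w_{t,k})-\delta .
\end{equation}
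Given $V>0$, the algorithm chooses
\begin{equation}\label{eq:step}
\w_t\in\argmin_{\w\in\W}\Big\{V\Phi_t(\w)+\avg_{k<t}Q_k[t-1]\,E_k(\w)\Big\}.
\end{equation}
The infima in $E_k$ cancel in~\eqref{eq:queue}. The objective in~\eqref{eq:step} differs from the one analyzed in~\cite{shah} by a term that does not depend on $\w$. Put
\[
\bar Q[t-1]:=\avg_{k<t}Q_k[t-1],\qquad \Delta_t:=\tfrac12\avg_{k<t}g_{t,k}^2 .
\]
The second quantity is written $\Delta_t(\w_t,\w_{t,\mathrm{ref}})$ in~\cite{shah}. At the first task, $R_1=\bar Q[0]=\Delta_1=0$.

\begin{lemma}\label{lem:compare}
For every $t$,
\[
VR_t+\epsilon\,\bar Q[t-1]\ \le\ \avg_{k<t}Q_k[t-1]\big(\delta-E_k(\w_t)\big).
\]
\end{lemma}
\noindent\emph{Proof:} The objective in~\eqref{eq:step} is at most $V\Phi_t(\w_t^*)+\delta'\bar Q[t-1]$ at $\w_t^*$, and hence also at the minimizer $\w_t$. Substitute $\delta'=\delta-\epsilon$ and rearrange. \qed

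\medskip
The next lemma takes the place of the drift bound.

\begin{lemma}\label{lem:cap}
In Case 1, $Q_k[t]\le\big(E_k(\w_t)-\delta\big)_+$ for all $t\ge k$.
\end{lemma}
\noindent\emph{Proof:} This is clear for $t=k$. If it holds at $t-1$, then $Q_k[t-1]\le E_k(\w_{t-1})$, and so $Q_k[t-1]+g_{t,k}\le E_k(\w_t)-\delta$. \qed

\section{Performance Analysis of \cold/\oracle}\label{sec:perf}

We first bound the optimality gap and the queue length together.

\begin{theorem}\label{thm:joint}
\textup{(a)} In Case 1, every task $t$ satisfies
\[
VR_t+\epsilon\,\bar Q[t-1]\le\tfrac14\Delta_t .
\]
\textup{(b)} For any choice of reference models in $\W$, and in particular in Case 2,
\[
\sum_{t=1}^T\big(VR_t+\epsilon\,\bar Q[t-1]\big)\le\sum_{t=1}^T\Delta_t .
\]
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:one}.

\medskip
The gap $R_t$ can be negative, since $\w_t$ need not be feasible for~\eqref{eq:ideal}. How negative it can be depends on the task variation
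\[
d_t:=\sup_{\w\in\W}\big|\Phi_t(\w)-\hat\Phi_{t-1}(\w)\big|\quad(t\ge2),\qquad D_{\Phi,\hat\Phi}[T]:=\frac1T\sum_{t=2}^Td_t .
\]
The definition in~\cite{shah} has an additional nonnegative term for $t=1$, which we do not need. The following statement contains Theorems 1 and 2 of~\cite{shah}.

\begin{theorem}\label{thm:main}
In Case 1 and in Case 2,
\begin{align}
\frac1T\sum_{t=1}^T\big[\Phi_t(\w_t)-\Phi_t(\w_t^*)\big]&\le\frac1{VT}\sum_{t=1}^T\Delta_t,\label{eq:gap}\\
\frac1T\sum_{t=1}^T\bar Q[t-1]&\le\frac{V\delta'}{\delta-\delta'}+\frac1{T(\delta-\delta')}\sum_{t=1}^T\Delta_t+\frac{2VD_{\Phi,\hat\Phi}[T]}{\delta-\delta'}.\label{eq:len}
\end{align}
In Case 1, moreover, every task $t\ge2$ satisfies
\begin{equation}\label{eq:each}
R_t\le\frac{\Delta_t}{4V},\qquad \bar Q[t-1]\le\frac{V\delta'+\Delta_t/4+2Vd_t}{\delta-\delta'} .
\end{equation}
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:two}.

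\medskip
Lemma~\ref{lem:cap} does not use~\eqref{eq:step}. If the excess replay losses are at most $B$, then the queues of Case 1 are at most $B$ for every $V$, and even for plain fine-tuning. Thus bounded queues alone are no evidence that forgetting has been reduced in Case 1.

\medskip\noindent\textbf{Note:} The objective printed in~\cite{shah} has a sum in place of the average in~\eqref{eq:step}. This amounts to using $V_t=V/(t-1)\le V$ at task $t\ge2$. The proof of Theorem~\ref{thm:joint} allows $V$ to depend on $t$, and $-V_tR_t\le V(\delta'+2d_t)$ by~\eqref{eq:lower}, so~\eqref{eq:len} remains true. Reading every average in that proof as a sum gives~\eqref{eq:gap} with $(t-1)\Delta_t$ in place of $\Delta_t$. Without this change~\eqref{eq:gap} can fail; see Section~\ref{sec:ex}.

\section{Gradient-based Optimization}\label{sec:gd}

Now replace~\eqref{eq:step} by one gradient step per task:
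\begin{equation}\label{eq:gd}
\w_{t+1}=\w_t-\eta\Big(V\nabla\Phi_t(\w_t)+\avg_{k<t}Q_k[t-1]\nabla\hat\Phi_k(\w_t)\Big).
\end{equation}
We collect the hypotheses that~\cite{shah} uses in the statement or the proof of its Theorem 3.

\begin{assum}\label{as:smooth}
The set $\W\subset\mathbb R^d$ has diameter at most $r$ and contains the iterates. For $\w,\mathbf u\in\W$,
\[
\Phi_t(\w)\le\Phi_t(\mathbf u)+\langle\nabla\Phi_t(\mathbf u),\w-\mathbf u\rangle+\tfrac L2\|\w-\mathbf u\|^2,
\]
and the same holds for $\hat\Phi_t$ with constant $l$. Each $\hat\Phi_t$ has a minimizer in $\W$ at which its gradient vanishes. Finally, $\eta\,(VL+l\bar Q[t-1])\le\frac12$ for all $t$.
\end{assum}

Define the variation and the gradient interference by
\[
D_\Phi[T]:=\frac1T\sum_{t=2}^T\sup_{\W}|\Phi_t-\Phi_{t-1}|,\qquad
\rho_{t,-}:=\sum_{k<t}\Big(-\inf_{\W}\langle\nabla\Phi_t,\nabla\hat\Phi_k\rangle\Big)_+ .
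\]

\begin{theorem}\label{thm:gd}
Under Assumption~\ref{as:smooth}, in either case, the iterates~\eqref{eq:gd} satisfy
\[
\frac1T\sum_{t=1}^T\|\nabla\Phi_t(\w_t)\|^2\le\frac{2\Phi_1(\w_1)}{\eta VT}+\frac{2D_\Phi[T]}{\eta V}+\frac{lr^2}{2\eta V^2T}\sum_{t=1}^T\bar Q[t-1]+\frac{lr^2}{2VT}\sum_{t=1}^T\rho_{t,-}.
\]
If every $\nabla\hat\Phi_k$ is $l$-Lipschitz on $\W$, the last term can be deleted.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:three}.

\medskip
The last two terms are half of those in~\cite{shah}.

\section{Examples and Discussions}\label{sec:ex}

\subsection{Sharpness}

Take $\W=[0,3]$, $\delta=1$ and $\hat\Phi_k(w)=w$ for all $k$. Prescribe any sequence $w_1=0,w_2,w_3,\dots$ in $\W$, compute its queues from~\eqref{eq:queue}, and set
\[
\Phi_t(w)=2+\bar Q[t-1](3-w)/V .
\]
These losses arise from two samples with nonnegative losses $w$ and $2\Phi_t(w)-w$, of which the first is stored. The objective in~\eqref{eq:step} is constant, so the prescribed sequence is a valid run. For $t\ge2$ we may take $w_t^*=\delta'$, which gives $VR_t=\bar Q[t-1](\delta'-w_t)$.

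\medskip\noindent\textbf{The constant in Case 1:} Use the run $0,3,0,3,\dots$. At odd $t\ge3$ we have $\bar Q[t-1]=2(t-2)/(t-1)$ and $\Delta_t=8$, so $VR_t/\Delta_t\to\delta'/4$. Since $\delta'$ may be close to $1$, the factor $\frac14$ in Theorem~\ref{thm:joint}(a) cannot be lowered.

\medskip\noindent\textbf{The constant in Case 2:} Use the run $0,2,0,2,\dots$. Then $\Delta_t=\frac12$ for $t\ge2$, while $\bar Q[t-1]$ equals $(t-2)/(t-1)$ at odd $t\ge3$ and $0$ at even $t$. The ratio of the two sides of~\eqref{eq:gap} tends to $\delta'$, so that bound is sharp.

\medskip\noindent\textbf{No per-task bound in Case 2:} Let $w_2=\dots=w_n=2$ and $w_{n+1}=0$. Then $Q_k[n]=n-k$, so $VR_{n+1}=\delta'(n-1)/2$, whereas $\Delta_{n+1}=\frac12$. Hence no absolute constant $C$ gives $VR_t\le C\Delta_t$ for \oracle.

\subsection{The Unnormalized Objective}

Replace the average in~\eqref{eq:step} by a sum. Take $\W=[0,2]$, $V=\delta=1$, $\delta'=\frac34$, $T=27$ and $\hat\Phi_t=\Phi_t$, where
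\[
\Phi_t(w)=w\quad(t\le25),\qquad \Phi_{26}(w)=\tfrac12(2-w),\qquad \Phi_{27}(w)=24(2-w).
\]
In both cases the run is unique. We have $w_t=0$ for $t\le25$ and $w_{26}=2$, which raises the first $25$ queues to $1$. The last objective is $24(2-w)+25w$, so $w_{27}=0$. The benchmarks are $w_t^*=0$ for $t\le25$ and $w_{26}^*=w_{27}^*=\frac34$. Hence $\sum_tR_t=18-\frac58>17$. On the other hand, $\Delta_t=\frac12$ for $2\le t\le26$ and $|g_{27,k}|\le3$ for all $k$, so $\sum_t\Delta_t\le\frac{25}2+\frac92=17$. Thus~\eqref{eq:gap} fails.

\section{Conclusions and Future Work}

When forgetting is measured against the preceding model, each queue is dominated by a current loss, and the DPP trade-off reduces to AM--GM at a single task. Against the best earlier model the queues accumulate, and the gap bound holds only on average. It would be interesting to find per-task bounds for references chosen from a window of recent models.

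\appendix

\section{Proof of Theorem~\ref{thm:joint}}\label{app:one}

All terms vanish at $t=1$. For $t\ge2$ and $k<t$, abbreviate $q=Q_k[t-1]$, $g=g_{t,k}$ and $x=\delta-E_k(\w_t)\le\delta$. By Lemma~\ref{lem:compare} it is enough to bound $\avg_{k<t}qx$.

\medskip\noindent(a) We show that $qx\le g^2/8$, which averages to the claim. This is trivial unless $q>0$ and $x>0$. In that event Lemma~\ref{lem:cap} gives $E_k(\w_{t-1})\ge q+\delta\ge q+x$. By AM--GM,
\[
-g=E_k(\w_{t-1})+x\ \ge\ q+2x\ \ge\ \sqrt{8qx}.
\]

\noindent(b) Put $S_t:=\avg_{k<t}q^2$, so that $S_2=0$. The queues after task $t$ are the numbers $(q+g)_+$ and one new zero, so $S_{t+1}\le\avg_{k<t}(q+g)^2$. Also $x\le-g$, because $E_k(\tilde\w_{t,k})\ge0$. Therefore
\[
\avg_{k<t}qx\ \le\ \tfrac12\avg_{k<t}\big(g^2+q^2-(q+g)^2\big)\ \le\ \Delta_t+\tfrac12(S_t-S_{t+1}).
\]
Sum over $2\le t\le T$ and use $S_{T+1}\ge0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:two}

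Dropping the nonnegative queue term in Theorem~\ref{thm:joint} gives~\eqref{eq:gap} and the first bound in~\eqref{eq:each}. For $t\ge2$, the definition of $d_t$ and the feasibility of $\w_t^*$ give
\begin{equation}\label{eq:lower}
-R_t\le E_{t-1}(\w_t^*)-E_{t-1}(\w_t)+2d_t\le\delta'+2d_t .
\end{equation}
Inserting this in Theorem~\ref{thm:joint} gives~\eqref{eq:len} and the second bound in~\eqref{eq:each}. In Case 1 only part (a) is needed. \qed

\section{Proof of Theorem~\ref{thm:gd}}\label{app:three}

Fix $t$ and put
\[
H=\frac1V\avg_{k<t}Q_k[t-1]E_k,\quad \mathbf a=\nabla\Phi_t(\w_t),\quad \mathbf b=\nabla H(\w_t),\quad s=\eta V,\quad \beta=\frac{l\bar Q[t-1]}V .
\]
Then $\w_{t+1}=\w_t-s(\mathbf a+\mathbf b)$ and $s(L+\beta)\le\frac12$. The smoothness of $\Phi_t$ and the identity $2\langle\mathbf a,\mathbf a+\mathbf b\rangle=\|\mathbf a\|^2+\|\mathbf a+\mathbf b\|^2-\|\mathbf b\|^2$ give
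\begin{equation}\label{eq:bias}
\|\mathbf a\|^2\le\frac2s\big(\Phi_t(\w_t)-\Phi_t(\w_{t+1})\big)+\|\mathbf b\|^2-\tfrac12\|\mathbf a+\mathbf b\|^2 .
\end{equation}
Over $1\le t\le T$, the loss differences sum to at most $\Phi_1(\w_1)+TD_\Phi[T]$. It remains to bound $\|\mathbf b\|^2$.

If the replay gradients are $l$-Lipschitz, each has norm at most $lr$ on $\W$, since it vanishes at some point of $\W$. Hence
\[
\|\mathbf b\|^2\le\beta^2r^2\le\frac{\beta r^2}{2s}=\frac{lr^2\bar Q[t-1]}{2\eta V^2},
\]
and averaging~\eqref{eq:bias} proves the second assertion.

In general, smoothness at the minimizer gives $E_k\le lr^2/2$ on $\W$. So $H\le\beta r^2/2$, and $Q_k[t-1]\le(t-1)lr^2/2$ by~\eqref{eq:queue}. The latter bound gives $-\langle\mathbf a,\mathbf b\rangle\le lr^2\rho_{t,-}/(2V)$. Smoothness of $H$ gives
\[
0\le H(\w_{t+1})\le\tfrac12\beta r^2-s\langle\mathbf b,\mathbf a+\mathbf b\rangle+\tfrac12\beta s^2\|\mathbf a+\mathbf b\|^2 .
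\]
Therefore
\[
\|\mathbf b\|^2=\langle\mathbf b,\mathbf a+\mathbf b\rangle-\langle\mathbf a,\mathbf b\rangle\le\frac{\beta r^2}{2s}+\tfrac14\|\mathbf a+\mathbf b\|^2+\frac{lr^2\rho_{t,-}}{2V}.
\]
Substitute this in~\eqref{eq:bias} and average over $t$. \qed

\end{document}
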